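# Online Matrix Completion with Arbitrary Columns in Union and Sums of Independent Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study missing data recovery when columns arrive one at a time and each lies in a sum of at most $s$ of $k$ unknown, linearly independent subspaces of $\mathbb R^n$, with $s$ fixed. We give a method based on semidefinite programming that assumes no distribution on the columns. An adversary may choose the columns and their observed entries, provided that these entries would determine each column stably if the subspaces were known, and that $2s+2$ further entries per column are revealed at random. With high probability, the method recovers all but $T$ columns of an arbitrarily long stream to accuracy $\epsilon$. Here $T$ is logarithmic in $1/\epsilon$ and polynomial, of large degree, in $n$ and two condition numbers. The time per column is polynomial in $T$. If sums of $2s$ of the subspaces are incoherent and each subspace has dimension at most $r$, then $O(r\log(nN))$ random entries per column suffice for $N$ columns. The method never estimates the subspaces, and we show that fitting them is NP-hard for $s=2$ and $r\ge2$, even with complete data.**

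***Index Terms*—Missing data recovery, online algorithms, union and sums of subspaces, sums of squares**

## I. Introduction

Monitoring systems must often fill in lost measurements as the data arrive. If all columns of the data matrix lie in one low-dimensional subspace, low-rank matrix completion applies [2], [3]. If they lie in a union of subspaces, the matrix may have full rank, yet a few entries per column can still suffice [4]. Gao, Wang, Chow, Berger and Seversky [1] observed that overlapping disturbances in a power system produce columns in *sums* of subspaces. They proved a recovery guarantee for this model and named online recovery as the next task.

The guarantees in [1] and [4] rely on nearest neighbors. Each subspace must be densely populated, and in [1] the columns lying in a single subspace must greatly outnumber the others. At sampling rate $p_0$, the required number of columns grows like $n^{\Omega(\log(1/p_0))}$ and exponentially in the subspace dimension.

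Other work leaves different gaps. Polynomially many generic columns identify a union of subspaces [5], but that result supplies no efficient algorithm. Polynomial liftings give batch and online methods [6], [7] without a worst-case recovery guarantee. Dictionary learning from incomplete samples [8] assumes random coefficients and is initialized from complete samples. The online methods of [9], [10] request complete columns, and for several subspaces [10] searches over subsets of the stored columns.

We ask whether an efficient method can recover, from incomplete columns alone, what it could recover if it were told the subspaces. We obtain three results for independent subspaces and a fixed number of summands.

1. The answer is yes, given $2s+2$ extra random entries per column and polynomially bounded condition numbers, apart from polynomially many columns. No pure columns, genericity or complete columns are needed. To our knowledge, this was not known even for $s=1$.
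2. Under incoherence and random losses, $O(r\log(nN))$ entries per column suffice, compared with $O(r^2\log^3n)$ in [1].
3. Fitting the subspaces in the model of [1] is NP-hard when $r\ge2$.

Several ingredients come from earlier work. Describing subspaces by vanishing polynomials is the idea of generalized principal component analysis [11]. Estimating a coordinate by minimizing an inverse-moment polynomial appears in [12]. We use the moment relaxation [13] in the language of pseudo-expectations [14]. Bypassing a hard fitting problem is in the spirit of [15], and log-determinant potentials are used with partial feedback in [16]. The new ingredients are an inequality for sums of subspaces (Lemma 1) and a signed update that exploits it (Lemma 3).

Section II states the method and the results, Section III gives the skeleton of the main proof, and Section IV concludes. All remaining proofs are in the Appendix.

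## II. Problem Formulation and Main Results

### A. Problem formulation and assumptions

Let $S_1,\dots,S_k$ be nonzero, linearly independent subspaces of $\mathbb R^n$, each of dimension at most $r$. Fix $1\le s\le k$ and put $D=s+1$. Define

$$S_E=\sum_{i\in E}S_i,\qquad \mathcal M=\bigcup_{|E|\le s}S_E .$$

The case $s=2$ is the model of [1]. The subspaces may span $\mathbb R^n$, so the data matrix may have full rank. Let $S_0$ be the orthogonal complement of their sum, and let $P_0,\dots,P_k$ be the projections associated with $\mathbb R^n=S_0\oplus\dots\oplus S_k$. Vector norms are Euclidean, and $O(\cdot)$ hides constants depending only on $s$.

At each step, an adversary who knows the whole past chooses a column $x$ and a set $\Omega\subseteq[n]$. Then $2D$ indices, called *probes*, are drawn uniformly without replacement from outside $\Omega$. If fewer remain, all are drawn. The method sees $x$ on $\Omega$ and on the probes, and immediately outputs an estimate $\hat x$, which it may mark as *certified*. It gets no other feedback.

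We assume the following for known $\kappa\ge1$ and $0<\gamma\le1$.

**A1.** $\sum_{i=0}^k\|P_iy\|^2\le\kappa^2\|y\|^2$ for all $y\in\mathbb R^n$.

**A2.** At each step $\|x\|\le1$, and some $x^\circ\in\mathcal M$ with $\|x-x^\circ\|\le\sigma$ satisfies

$$\|(y-x^\circ)_\Omega\|\ge\gamma\|y-x^\circ\|\quad\text{for all }y\in\mathcal M. \tag{1}$$

A1 quantifies independence, and orthogonal subspaces have $\kappa=1$. In A2, $\sigma$ is a noise level. Condition (1) is needed for stability even when the subspaces are known: if it fails at $y$, the observations of $y$ and $x^\circ$ are more than $1/\gamma$ times closer than the vectors themselves. The probes cannot all be dropped, since the adversary could then hide one row forever.

### B. Missing data recovery and its theoretical guarantee

Given $\epsilon,\delta\in(0,1)$, the method uses the quantities

$$L=(n+1)^D,\quad R=n^{2D},\quad \Lambda=\Big(\frac{144D^3n\kappa^2}{\gamma^2}\Big)^{D},\quad H=6L\Lambda,$$

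$$\eta=\frac1{24RH^2},\quad W=\frac{16LR}{\eta},\quad \lambda=\frac{\delta\epsilon^{4D}}{9\Lambda^4W},\quad T=2W\log\frac1\lambda .$$

Let $\Phi(y)=(1,y)^{\otimes D}\in\mathbb R^L$. The method stores one positive definite $L\times L$ matrix $\Sigma$, initially $\lambda I$. This matrix defines the polynomial

$$K(Y)=\Phi(Y)^T\Sigma^{-1}\Phi(Y).$$

The *slice* of a column is the affine space $\{Y:Y_\Omega=x_\Omega\}$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2D$ on the slice, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le D$. These conditions are semidefinite constraints.

Let $\nu=n-|\Omega|$. If $\nu\le2D$, the column is fully known and is returned as certified. Otherwise the following steps are run.

**Subroutine 1: Column Estimation**

1. Minimize $\tilde{\mathbb E}K$, to additive error one, over pseudo-expectations that give every monomial in the missing coordinates a value in $[-1,1]$. The probes are not used.
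2. Output $\hat x=\tilde{\mathbb E}Y$ and put $v=\lceil\tilde{\mathbb E}K\rceil$.
3. If $v\le3$, certify $\hat x$. Otherwise run Subroutines 2 and 3.

**Subroutine 2: Signed Sampling**

1. Put $c_j=\binom\nu j\binom{\nu-j-1}{2D-j}$ for $0\le j\le2D$, and $R_\nu=\sum_jc_j$.
2. Draw $j$ with probability $c_j/R_\nu$, and let $A$ be a uniformly random set of $j$ probes.
3. Obtain $z$ from $\hat x$ by replacing the entries in $A$ with their true values.

**Subroutine 3: Matrix Update**

1. If $K(z)/v>H$, put $w=1/H$. Otherwise put $w=(-1)^{|A|}\eta$.
2. Replace $\Sigma$ by $\Sigma+(w/v)\Phi(z)\Phi(z)^T$.

**Theorem 1.** *Assume A1 and A2 with $\sigma^2\le\lambda/H$. With probability at least $1-\delta$, the following hold over the entire, possibly infinite, stream.*

*(i) Every certified estimate satisfies $\|\hat x-x\|\le\epsilon$.*

*(ii) The number of uncertified columns is at most*

$$T=O\Big(n^{9D}(\kappa/\gamma)^{4D}\log\frac{2n\kappa}{\gamma\epsilon\delta}\Big).$$

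*(iii) For rational inputs, each column takes time polynomial in $T$ and the maximum bit length of the input numbers.*

If the entries are multiples of $2^{-b}$ and $\sigma=0$, taking $\epsilon=2^{-b-2}$ and rounding makes every certified column exact. Some exceptional columns are unavoidable, since a column may be the first to come from its subspace.

The first corollary treats the loss model of [1]. The coherence of a subspace $S$ is $(n/\dim S)$ times the largest squared row norm of an orthonormal basis matrix of $S$.

**Corollary 1.** *Assume A1, and suppose that every sum of at most $2s$ of the subspaces has coherence at most $\mu$. Consider $N$ arbitrary columns in $\mathcal M$ of norm at most one. After a column is chosen, each entry is observed independently with probability $p_0$, where*

$$np_0\ge16\mu sr\big(D+\log(2srk^sN/\delta)\big). \tag{2}$$

*Use $2D$ randomly chosen observed entries as probes. Then (i)–(iii) hold with $\gamma=n^{-1/2}$, with probability at least $1-2\delta$.*

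In particular, suppose the columns are drawn independently from any distribution on the unit ball of $\mathcal M$ and are processed in random order. The position of a fixed column is uniform and independent of the processed sequence. That column is therefore recovered to accuracy $\epsilon$ with probability at least $1-2\delta-T/N$.

This removes the density and pure-column assumptions of [1], and the required $N$ is polynomial whenever $\kappa$ is. In exchange, we depend on $\kappa$, ask for incoherence of sums of $2s$ subspaces, and do not output the subspaces.

**Corollary 2.** *Let the $S_i$ be independent, uniformly random $r$-dimensional subspaces, with $kr\le n$ and $3sr\le n$. With probability at least $1-1/n$, A1 holds with $\kappa=n^6$, and (1) holds with $\gamma=n^{-8}$ for all $x^\circ\in\mathcal M$ and all $|\Omega|\ge3sr$.*

Thus, for sums of two random subspaces, any $6r$ entries per column and six random ones suffice. Occasional violations of A2 can also be tolerated.

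**Corollary 3.** *Assume A1, and that all columns have norm at most one. Choose the parameters for accuracy $\epsilon/n$ and $\delta=1/2$. Suppose A2, with $\sigma^2\le\lambda/H$, fails for at most $J$ columns. Restart the method whenever its number of updates exceeds $T$, or a probe differs from a certified estimate by more than $\epsilon/n$. The expected number of columns with error above $\epsilon$ is at most $2(J+1)(T+n+1)$.*

General dictionary learning is known to be NP-hard [17]. The next result shows that hardness persists in the model of [1], which is why the method avoids fitting subspaces.

**Theorem 2.** *Fix $r\ge2$. Given a complete integer matrix, it is NP-hard to decide whether there are linearly independent real subspaces of dimension at most $r$ such that each column lies in a sum of at most two of them.*

## III. Skeleton-Proof of Theorem 1

We give one lemma for each subroutine and then combine them. Throughout, the assumptions of Theorem 1 are in force, so $\sigma\le1$.

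### A. Column estimation

**Lemma 1.** *There is a positive semidefinite matrix $Q$, independent of the stream, with $1+\operatorname{tr}Q\le\Lambda$, for which $F(Y)=\Phi(Y)^TQ\Phi(Y)$ has the following properties. For every column satisfying A2,*

$$F(x)\le\Lambda\sigma^2. \tag{3}$$

*For every pseudo-expectation on its slice with mean $\hat x$, and every $z$ in the slice with $\|z-x\|\le\|\hat x-x\|$,*

$$\max\{\|\hat x-x\|^{2D},\,F(z)\}\le\Lambda\,\tilde{\mathbb E}F. \tag{4}$$

The polynomial $F$ is unknown to the method. In the noiseless case it vanishes on $\mathcal M$, and it vanishes to higher order at columns that use fewer than $s$ subspaces. Hence $F$ is not comparable to the squared distance from $\mathcal M$. The second bound in (4) avoids this difficulty by comparing $F$ with itself.

Define

$$\tau=\lambda+\operatorname{tr}(Q\Sigma).$$

The matrix $\tau\Sigma^{-1}-Q$ is positive semidefinite, so $\tau K-F$ is a sum of squares. The output of Subroutine 1 therefore satisfies

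$$\tilde{\mathbb E}F\le\tau v. \tag{5}$$

Evaluation at $x$ is feasible in Subroutine 1, so $v\le K(x)+2$. At every update we have $v\ge4$, and hence

$$K(x)\ge v/2. \tag{6}$$

### B. Signed sampling

**Lemma 2.** *Condition on the past, on $(x,\Omega)$, and on the output of Subroutine 1. Then $R_\nu\le R$, every possible set $A$ has probability at least $1/R$, and $\|z-x\|\le\|\hat x-x\|$. For every polynomial $f$ of degree at most $2D$,*

$$\mathbb E\big[(-1)^{|A|}f(z)\big]=f(x)/R_\nu. \tag{7}$$

Thus a signed point that the method knows stands in for the unknown column.

### C. Matrix update

**Lemma 3.** *Let $\Sigma'$ and $\tau'$ be the values after an update. Then $\Sigma'-\Sigma/2$ is positive semidefinite, and, with the conditioning of Lemma 2,*

$$\mathbb E\,\frac{(\tau')^{2L}}{\det\Sigma'}\le e^{-2L/W}\,\frac{\tau^{2L}}{\det\Sigma}. \tag{8}$$

*Proof of Theorem 1.* Let $m$ be the number of updates so far. By Lemma 3,

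$$Z=e^{2Lm/W}\,\tau^{2L}/\det\Sigma$$

is a nonnegative supermartingale. Its initial value is at most $(\lambda\Lambda^2)^L$. By the maximal inequality, with probability at least $1-\delta$ we have $Z\le(\lambda\Lambda^2)^L/\delta$ at all times. Assume this event.

Every $z$ has entries in $[-1,1]$, so $\|\Phi(z)\|^2\le L$. Hence $\operatorname{tr}\Sigma\le L(1+m)$ and $\det\Sigma\le(1+m)^L$. Taking $L$-th roots and using $1+m\le We^{m/W}$ gives

$$\tau^2\le\frac{\lambda\Lambda^2}{\delta}(1+m)e^{-2m/W}\le\frac{\epsilon^{4D}}{9\Lambda^2}\,e^{-m/W}. \tag{9}$$

For a certified column, (4), (5) and (9) give $\|\hat x-x\|^{2D}\le3\Lambda\tau\le\epsilon^{2D}$, which is (i). Since $\tau\ge\lambda$, (9) also gives $\lambda^2\le e^{-m/W}$. So $m\le T$, which is (ii). Part (iii) is proved in Appendix D. □

**Remark.** Theorem 1 extends to a union of a fixed number $g$ of models that each satisfy A1, with A2 imposed on the union. One replaces $(D,\Lambda)$ by $(gD,\Lambda^g)$ in the other parameters and in the number of probes; see Appendix A. This covers any fixed number of arbitrarily intersecting subspaces. It also covers dependent subspaces that can be divided into a fixed number of groups, any $s$ of which together satisfy A1.

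## IV. Conclusion

For a fixed number of summands and polynomially bounded condition numbers, not knowing the independent subspaces costs at most $2s+2$ random entries per column and polynomially many exceptional columns. This holds online and for adversarial data. The polynomial has large degree, and we report no numerical experiments. Reducing that degree, and treating arbitrary dependent subspaces or a growing number of summands in this adversarial setting, are left open here.

## Appendix

### A. Proof of Lemma 1

*Construction.* Define $k+D$ quadratic polynomials by

$$u_i(Y)=\|P_iY\|^2\quad(1\le i\le k),\qquad u_{k+1}=\dots=u_{k+D}=\|P_0Y\|^2+\sigma^2 .$$

Let $e_j(Y)$ be their $j$-th elementary symmetric polynomial, with $e_0=1$, and put $F=e_D$.

Write $u_i=(1,Y)^TQ_i(1,Y)$ with $Q_i$ positive semidefinite. Then $F=\Phi^TQ\Phi$ for

$$Q=\sum_{i_1<\dots<i_D}Q_{i_1}\otimes\dots\otimes Q_{i_D}.$$

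By A1, $\operatorname{tr}Q\le(\sum_i\operatorname{tr}Q_i)^D\le(2Dn\kappa^2)^D\le\Lambda-1$.

Suppose $x^\circ\in S_E$ with $|E|\le s$. Every product in $e_D$ has a factor indexed outside $E$. Therefore

$$F(x)\le\Big(\sum_{i\notin E}u_i(x)\Big)\Big(\sum_iu_i(x)\Big)^s\le(2D\kappa^2)^D\sigma^2,$$

which proves (3).

*Growth on the slice.* Write $f\preceq g$ if $g-f$ is a sum of squares on the slice. Every nonnegative quadratic polynomial is a sum of squares. Such inequalities may be multiplied when all their sides are sums of squares. In degree at most $2D$ they are preserved by $\tilde{\mathbb E}$.

Put $\rho(Y)=\kappa^2\|Y-x\|^2$. Take any $E\subseteq[k+D]$ with $|E|\le s$. For $Y$ in the slice, let $y=\sum_{i\in E\cap[k]}P_iY\in\mathcal M$. By (1),

$$\gamma\|y-x^\circ\|\le\|(y-x^\circ)_\Omega\|\le\|y-Y\|+\sigma .$$

It follows that

$$\|Y-x\|\le\frac2\gamma\big(\|Y-y\|+\sigma\big)\le\frac2\gamma\Big(\sum_{i\in[k]\setminus E}\|P_iY\|+\|P_0Y\|+\sigma\Big).$$

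The last parenthesis has at most $3n$ terms, and at least one of $k+1,\dots,k+D$ lies outside $E$. Cauchy–Schwarz gives the quadratic inequality

$$\rho\preceq\frac{12n\kappa^2}{\gamma^2}\sum_{i\notin E}u_i .$$

Multiply by $\prod_{i\in E}u_i$ and sum over all $E$ of size $j\le s$. With $b=12Dn\kappa^2/\gamma^2$, this yields $\rho\,e_j\preceq b\,e_{j+1}$. Iterating,

$$e_j(Y)\,\rho^{D-j}\preceq b^DF\qquad(0\le j\le D). \tag{10}$$

*Comparison with the values at $x$.* Let $d_i=\|P_i(Y-x)\|^2$, using $P_0$ when $i>k$. Then $\sum_id_i\preceq D\rho$, and

$$u_i(Y)\preceq2u_i(x)+2d_i,\qquad u_i(x)\preceq2u_i(Y)+2d_i .$$

Expanding the products in $e_j$ gives

$$e_j(Y)\preceq(2D)^j\sum_{l\le j}e_l(x)\rho^{j-l},\qquad e_j(x)\preceq(2D)^j\sum_{l\le j}e_l(Y)\rho^{j-l}. \tag{11}$$

Define $G(t)=\sum_{j=0}^De_j(x)t^{D-j}$. This polynomial is monic and has nonnegative coefficients. The first inequality in (11), and the second combined with (10), give

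$$F\preceq(2D)^DG(\rho),\qquad G(\rho)\preceq(D+1)^2(2Db)^DF. \tag{12}$$

Since $(D+1)^2\le3^D$ for $D\ge2$, the product of the two constants is at most $(12D^2b)^D=\Lambda$.

*Passing to the mean.* We claim that $\rho(\hat x)^j\le\tilde{\mathbb E}\rho^j$ for $1\le j\le D$. Let $a=\|\hat x-x\|$, which we may assume is positive, and put $\ell(Y)=\langle Y-x,\hat x-x\rangle/a$. Then $\tilde{\mathbb E}\ell=a$, and

$$a^{2j}+2ja^{2j-1}(\ell-a)\preceq\ell^{2j}\preceq\|Y-x\|^{2j}.$$

The first inequality holds because nonnegative univariate polynomials are sums of squares. Applying $\tilde{\mathbb E}$ proves the claim.

Consequently $G(\rho(z))\le G(\rho(\hat x))\le\tilde{\mathbb E}G(\rho)$. Also $\|\hat x-x\|^{2D}\le G(\rho(\hat x))$. Together with (12), these prove (4). □

For the Remark, note that the proof of (12) uses (1) but does not use that $x^\circ$ lies in the model defining $F$. So (12) holds for each of the $g$ models. Multiply their polynomials $F$, their polynomials $G$ and their inequalities (12), and take the tensor product of their matrices $Q$. At $x$, one factor of $F$ is at most $\Lambda\sigma^2$ and the others are at most $\Lambda$. This proves Lemma 1 with $(gD,\Lambda^g)$. The rest of the proof of Theorem 1 uses the model only through that lemma.

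### B. Proof of Lemma 2

We have $c_j\le\nu^{2D}/(j!\,(2D-j)!)$. Since $2D\ge4$,

$$R_\nu\le(2\nu)^{2D}/(2D)!\le R.$$

A given $j$-subset of the missing indices has probability $\binom{\nu-j-1}{2D-j}/R_\nu\ge1/R$. Correcting entries cannot increase the distance to $x$.

For (7) we use symmetrization [18]. Define $z_A$ as in Subroutine 2 for every set $A$ of missing indices. Then $f(z_A)$ is a multilinear polynomial of degree at most $2D$ in the indicator vector of $A$. A monomial of degree $l$ has average $\binom jl/\binom\nu l$ over the sets of size $j$. Hence the average $\bar f(j)$ of $f(z_A)$ over these sets is a polynomial in $j$ of degree at most $2D$, and $\bar f(\nu)=f(x)$. Lagrange interpolation at $0,\dots,2D$ gives

$$\bar f(\nu)=\sum_{j=0}^{2D}(-1)^jc_j\bar f(j).$$

Dividing by $R_\nu$ proves (7). □

### C. Proof of Lemma 3

Put

$$h=\frac{K(z)}v,\qquad q=\frac{F(z)}{v\tau},\qquad\alpha=\eta H\le\frac14.$$

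By (4), (5) and Lemma 2, $0\le q\le\Lambda$, so $2Lq\le H/3$.

A negative weight is used only when $h\le H$. Since $K(z)\Sigma-\Phi(z)\Phi(z)^T$ is positive semidefinite, so is $\Sigma'-(1-\alpha)\Sigma$. This proves the first assertion.

The update multiplies $\tau^{2L}/\det\Sigma$ by

$$\xi=\frac{(1+wq)^{2L}}{1+wh}.$$

If $h>H$, then $\xi\le e^{1/3}/2\le3/4$.

If $h\le H$, then $|wh|\le\alpha$ and $|w(2Lq-h)|\le\alpha$. The inequalities $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$ give $\log\xi\le w(2Lq-h)+\alpha^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain

$$\xi\le1+(-1)^{|A|}\eta(2Lq-h)+3\alpha^2\le1+2\alpha. \tag{13}$$

*Case 1: some possible $A$ gives $h>H$.* This outcome has probability at least $1/R$. Since $2\alpha\le1/(8R)$,

$$\mathbb E\xi\le1+2\alpha-\frac1{4R}\le1-\frac1{8R}.$$

*Case 2: every possible $A$ gives $h\le H$.* Apply (7) to $F$ and $K$:

$$\mathbb E\big[(-1)^{|A|}(2Lq-h)\big]=\frac1{R_\nu}\Big(\frac{2LF(x)}{v\tau}-\frac{K(x)}v\Big).$$

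By (3), $2LF(x)\le2L\Lambda\sigma^2\le\lambda\le\tau$. As $v\ge4$, the first term in parentheses is at most $1/4$. The second is at least $1/2$ by (6). Hence (13) gives

$$\mathbb E\xi\le1-\frac\eta{4R}+3\eta^2H^2=1-\frac\eta{8R}.$$

In both cases $\mathbb E\xi\le e^{-\eta/(8R)}=e^{-2L/W}$. □

### D. Proof of Theorem 1(iii)

Represent a pseudo-expectation by its values on the nonconstant monomials in the missing coordinates. The feasible set of Subroutine 1 is convex, lies in a cube of side two, and has a polynomial-time separation oracle. The uniform distribution on $[-1/2,1/2]^\nu$ has a positive definite moment matrix with rational entries of polynomial length. So the feasible set contains a known ball of radius $2^{-\operatorname{poly}(L)}$.

After at most $T$ updates, Lemma 3 gives $\|\Sigma^{-1}\|\le2^T/\lambda$. The objective coefficients therefore have magnitude $2^{\operatorname{poly}(T)}$. The ellipsoid method [19] optimizes over such a set in time polynomial in the input length and the number of bits of accuracy. Moving its answer slightly toward the center of the ball and rounding gives an exactly feasible point within one of the optimum, on a fixed dyadic grid with $\operatorname{poly}(T)$ bits.

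The integer $v$ also has $\operatorname{poly}(T)$ bits. Each entry of $\Sigma$ is thus a sum of at most $T+1$ rationals of polynomial length, which proves the claim. □

### E. Proofs of the Corollaries

*Corollary 1.* Fix a column in $S_{E'}$, with $|E'|\le s$, and a set $E$ of size $s$. Let $a_1,\dots,a_n$ be the rows of an orthonormal basis matrix of $S_{E\cup E'}$. They satisfy $\|a_j\|^2\le\beta:=2\mu sr/n$.

The matrix Chernoff bound [20] states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\beta$, with total mean $p_0I$, has least eigenvalue at most $p_0/2$ with probability at most $d\,e^{-p_0/(8\beta)}$. Apply it to the sum of $a_ja_j^T$ over the observed $j$. By (2) and a union bound, all these eigenvalues exceed $p_0/2$, for all $E$ and all $N$ columns, with probability at least $1-\delta$.

Removing $2D$ entries lowers each eigenvalue by at most $2D\beta\le p_0/4$. So every column has more than $2D$ observed entries, and (1) holds with $\gamma^2=1/n\le p_0/4$.

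Given that enough entries are observed, and given the remaining set $\Omega$, the probes are uniform outside $\Omega$. Now apply Theorem 1 to the stream stopped just before the first column that has too few entries or violates (1). □

*Corollary 2.* Generate the subspaces from the column blocks of a standard Gaussian $n\times kr$ matrix $U$. Consider an $a\times c$ Gaussian matrix with $c\le a\le n$. If its least singular value is at most $t$, then some column is within $t\sqrt n$ of the span of the others. This has probability at most $n(t\sqrt n)^{a-c+1}$.

Hence the least singular value of $U$ is at least $n^{-4}$, except with probability $n^{-2.5}$. There are at most $n^{5sr}$ submatrices formed by $3sr$ rows and $\min(2s,k)$ blocks. All have least singular value at least $n^{-6}$, except with probability $n^{-5}$. By Markov's inequality, $\|U\|_F\le n^2$ except with probability $n^{-2}$. These three bounds give $\kappa=n^6$ and $\gamma=n^{-8}$. □

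*Corollary 3.* Call a period between restarts an epoch. An epoch has at most $T+1$ uncertified columns. A certified column with error above $\epsilon$ has a missing entry with error above $\epsilon/n$, so it ends the epoch with probability at least $1/n$. Given the past, an epoch therefore contains at most $T+n+1$ columns with error above $\epsilon$ in expectation.

Apply Theorem 1 up to the first violation of A2 in an epoch. With conditional probability at least $1/2$, the epoch either contains a violation or never restarts. At most $J+1$ epochs are of these two kinds, so the expected number of epochs is at most $2(J+1)$. □

### F. Proof of Theorem 2

By adding lines, we may assume that the sought subspaces span the ambient space $\mathbb R^n$. Call them *blocks*. The *support* of a vector is the set of blocks in which it has a nonzero component, and its *weight* is the size of its support.

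*Two kinds of constraints.* To force a subspace $U$ into a sum of two blocks, include as columns $n^2\dim U$ points on a moment curve of $U$. One sum of at most two blocks then contains $\dim U$ of these points, and they span $U$.

To force subspaces into single blocks, add three auxiliary coordinate subspaces $A_1,A_2,A_3$ of dimension $r$, and force each pairwise sum into two blocks. By dimension, each pairwise sum equals a sum of two $r$-dimensional blocks. Intersecting these sums shows that each $A_i$ is a block. Forcing $U+A_1$ into two blocks now places $U$ in one block of the quotient by $A_1+A_2+A_3$. Conversely, a decomposition of the original space extends by adjoining the $A_i$. So we may impose both kinds of constraints.

*Construction.* Take a 3-SAT formula with three literal occurrences per clause. The spaces $G_i$, the spaces $C_o$ and the vectors $c_d$ below use disjoint coordinates.

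- For each variable $i$, force a $2r$-dimensional space $G_i$ into two blocks, and an $r$-dimensional subspace $G_i'\subset G_i$ into one. Represent the two literals by $y_i^+\in G_i\setminus G_i'$ and $y_i^-=y_i^++a_i$, where $0\ne a_i\in G_i'$.
- For each occurrence $o$, with literal vector $y_o$, force an $(r-1)$-dimensional space $C_o$ into one block, and choose $0\ne h_o\in C_o$.
- The *test vectors* are $h_o+y_o$ for each occurrence and $h_{o_1}+h_{o_2}+h_{o_3}$ for each clause. For each test vector $d$, take a new coordinate vector $c_d$ and include the columns $c_d$ and $c_d+d$.

This construction has polynomial size.

*A satisfying assignment gives blocks.* Split $G_i=G_i'\oplus G_i''$ with the true literal vector in $G_i''$. Start with these blocks and the spaces $C_o$, and treat each test vector $d$ as follows.

- If $d=h_o+y_o$ and $o$ is true, add the line through $c_d+h_o$ as a new block.
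- If $d=h_o+y_o$ and $o$ is false, write $y_o=y'+y''$ in its two blocks and adjoin $c_d+y'$ to $C_o$.
- For a clause, label its occurrences so that $o_1$ is true and adjoin $c_d+h_{o_2}$ to $C_{o_1}$.

Each $c_d$ is used once, and each $C_o$ is enlarged at most once. So the blocks are independent and have dimension at most $r$. In every case $c_d$ and $c_d+d$ have weight at most two.

*Blocks give a satisfying assignment.* Each $G_i$ is the sum of the block $G_i'$ and one other block. At most one of $y_i^+$ and $y_i^-$ has weight one. Choose an assignment that makes all literals of weight one true.

Let $V_0$ be the sum of all $G_i$ and $C_o$, and let $B_o$ be the block containing $C_o$. Since $V_0$ is spanned by vectors of weight one, it contains all block components of its vectors.

Suppose a test vector $d$ has weight three. Some block component of $c_d$ lies outside $V_0$, and any such block is in the supports of both $c_d$ and $c_d+d$. These two supports have size at most two and cover the support of $d$. So there is exactly one such block $B$, it belongs to the support of $d$, and $c_d\in V_0+B$. Say that $B$ *serves* $d$. As $B\not\subseteq V_0$, we have $B=B_o$ for an occurrence $o$ appearing in $d$. Since $\dim(V_0+B_o)\le\dim V_0+1$, each $B_o$ serves at most one test vector.

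Suppose all three literals of a clause had weight two. Then each of its three vectors $h_o+y_o$ would have weight three and be served by $B_o$, so these three blocks would be distinct. The clause vector would then have weight three and be served by one of them as well, a contradiction. Hence every clause has a true literal. □
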